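# On the Probe Complexity of Multi-Query Local Community Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-query local community detection asks which query nodes belong together, and what their communities are, when no memberships are given. We determine how much the queries can gain from one another in bounded-degree graphs with random queries. Suppose that the target communities are disjoint, have conductance at most $\phi$ and inner spectral gap at least $\gamma$, and that $\varepsilon=\phi/\gamma$ is below a small constant. Each of their nodes is a query independently with a known probability $p$, and each community expects at least $p^{-O(\varepsilon)}$ times polylogarithmically many queries. The number of communities, their sizes and the rest of the graph are otherwise arbitrary. We group all but a small fixed fraction of the queries with $p^{-1/2-O(\varepsilon)}$ graph probes per query, up to polylogarithmic factors and a polynomial in the degree and $1/\gamma$. Membership in approximations of the communities can then be decided at the same cost per node. We also prove that, for small $p$, $p^{-1/2-\Omega(\varepsilon)}$ probes per query are necessary. Up to logarithms, the cost of a query is thus set by the density of the queries and not by the size of its community.**

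## I. Introduction

Local community detection finds the community of a query node while examining little of the network [2]–[5]. Bian et al. [1] observed that queries often arrive as a set with unknown memberships, such as candidate genes drawn from several pathways. Their memory-based random walk, MRW, compares the visiting histories of one walker per query and lets similar walkers reinforce each other. In their experiments, accuracy improves with the number of queries per community. Their analysis concerns convergence of the scores. It does not say when the communities are recovered, or how much joint processing can save.

As an example, take two communities of $K$ nodes inside a much larger graph, with $s$ queries in each. The basic approach explores around each query until it can be compared with any other query. Two samples from $K$ nodes begin to intersect at size about $\sqrt K$, so this is the cost per query. A joint method might stop much earlier. After about $\sqrt{K/s}$ walks, a query has met a few of the others, and this sparse pattern of meetings might already determine the groups.

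There are two obstacles. The first is leakage. By the time a walk has spread over $K/s$ nodes, almost all of its mass may have left the community. The signal can be restored by combining walks of different lengths with large coefficients of both signs. The second obstacle is that some walkers get caught in small pockets of the surrounding graph, where they meet no other query. Their contribution goes missing, and the signed terms no longer cancel. Simply discarding these walkers does not help, since what remains is not a Markov chain.

We address both obstacles with *history-screened walks* (HSW). A walker is occasionally stopped when the two ends of its current step have been visited by similar populations of trapped walkers. Such steps are common in small pockets and rare in a large community. The screened walk is a symmetric Markov chain with killing, so the signed combination applies to it.

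Under the assumptions in the abstract, HSW uses about $(K/s)^{1/2+O(\varepsilon)}$ probes per query (Theorem 1), and $(K/s)^{1/2+\Omega(\varepsilon)}$ are necessary (Theorem 2). For instance, with fixed degree and gap, if a polylogarithmically small fraction of each community is queried, then each query costs only polylogarithmically many probes.

Section II discusses earlier work. Section III states the results and constructs the screened walk. Section IV gives the algorithm, Section V proves the lower bound, and Section VI concludes.

## II. Related Work

**Random walk models for a single community.** Truncated diffusion [2], PageRank-Nibble [3], [4] and capacity releasing diffusion [5] output one community explicitly, so their cost is at least its size. The recovery guarantees in [4], [5] need the inner connectivity to exceed the leakage by a factor that grows with that size.

**Sublinear clustering.** Comparing walks through their collisions goes back to Goldreich and Ron [6], and was applied to cluster structure in [7]. The oracles in [8], [9] assume that the whole graph consists of clusters of comparable size $K$. For constant inner conductance, [9] answers a query in time about $K^{1/2+O(\varepsilon\log(1/\varepsilon))}$. The trade-off between preprocessing and query time in [8] already suggests a square-root law for batches, but it carries an overhead that is a power of the graph size.

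The closest work is [10]. It allows arbitrary noise around the clusters and classifies a pair of nodes in time nearly the square root of the cluster size. The use of random walks in this noise model is due to that paper. Our contribution is to replace the cluster size by the inverse query density, in the leakage overhead as well as under the square root, and to prove that this is optimal in form. For testing clusterability of $n$-node graphs, an $n^{1/2+\Omega(\varepsilon)}$ lower bound was proved in [11].

**Techniques.** Lemma 1 is a sampling version of the bidirectional estimator in [12]. Flattening a high power of the walk matrix by a polynomial follows [9]. Telescoping entropy to compare neighboring distributions is a classical device; see [13]. The random restriction argument follows [14]. The rounding uses a local improvement argument of the kind used for semi-random partitioning [15].

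**TABLE I. Symbols and Definitions**

| Symbol | Definition |
|---|---|
| $P$, $B$, $A$ | lazy walk; its power $P^{t_0}$; screened walk |
| $C_i$, $U$ | target communities; their union |
| $Q$, $p$, $S$ | query set; query rate; $S=p\lvert U\rvert$ |
| $D_X$, $\Pi$ | coordinate projection onto $X$; $\sum_i \mathbf 1_{C_i}\mathbf 1_{C_i}^\top/\lvert C_i\rvert$ |
| $J$, $m$, $R$ | number of tests; trail length; resolution |
| $\Omega$, $H_i(x)$ | search region; heavy positions of a walker from $x$ |
| $v_j(x,z)$ | visiting history of the trapped walkers from $x$ |

## III. The HSW Model

### A. Problem and Main Results

Let $G=(V,E)$ be a finite undirected graph of maximum degree at most $d$. A *probe* specifies a query node or a previously returned node, together with $i\le d$, and returns the $i$-th neighbor if there is one.

Let $P(u,v)=1/(2d)$ for each edge, with the remaining probability on the diagonal. Then $P$ is symmetric, stochastic and positive semidefinite. Define $P_C$ in the same way from the subgraph induced by $C$. We call $C$ a *$(\phi,\gamma)$-community* if

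- the average of $\operatorname{leak}(v)=P(v,V\setminus C)$ over $v\in C$ is at most $\phi$, and
- the second largest eigenvalue of $P_C$ is at most $1-\gamma$.

Let $C_1,\dots,C_r$ be disjoint $(\phi,\gamma)$-communities with union $U$, and put $\varepsilon=\phi/\gamma$. The query set $Q$ contains each node of $U$ independently with probability $p$. The algorithm receives $Q,d,p,\phi,\gamma$ and a number $L\ge\max\{3,\log|U|\}$. It is not told $r$, the sizes, or any membership.

**Theorem 1:** For every $\delta\in(0,1)$ there are $\varepsilon_0>0$ and $c$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and $p|C_i|\ge(Lp^{-\varepsilon})^c$ for all $i$. Put
$$T=p^{-1/2-c\varepsilon}(dL/\gamma)^c .$$
HSW uses at most $ST$ probes and time in expectation, followed by a computation that makes no probes and is polynomial in $|Q|$. It returns disjoint groups $\hat Q_i\subseteq Q$ and an implicit set $\hat C_i\subseteq V$ for each group. With probability at least $1-\delta$ there are at most $r$ groups and, after renumbering and padding with empty sets,
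$$\sum_i|\hat Q_i\triangle(Q\cap C_i)|\le\delta|Q|,\qquad \sum_i|\hat C_i\triangle C_i|\le\delta|U|. \tag{1}$$
For any given node $x$, the indices $i$ with $x\in\hat C_i$ can be found in expected time $T$, with error probability at most $\delta$.

**Theorem 2:** There are absolute constants $\gamma_0,c_*>0$ such that the following holds for $0\le\varepsilon\le c_*$, $0<p\le c_*$, and even $K$ with $pK\ge1/c_*$. Consider graphs of maximum degree 3 with two $(\varepsilon\gamma_0,\gamma_0)$-communities, each having between $K/2$ and $K$ nodes. Suppose that on every such graph an algorithm achieves the first bound in (1) for $\delta=1/20$ with probability at least $2/3$. Then on one of them its expected number of probes is at least $c_*S\,p^{-1/2-c_*\varepsilon}$.

To prove Theorem 1, choose a small $\eta>0$ depending on $\delta$. Then choose $c_1$ large and $\varepsilon_0$ small, depending on $\eta$. Constants in $O(\cdot)$ are absolute, and *likely* means with probability $1-O(\eta)$. Set
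$$J=\lceil c_1(\varepsilon\log(1/p)+\log L)\rceil,\qquad R=e^J/p,\qquad m=2J+\lceil\log(1/p)\rceil,$$
$$t_0=\lceil\log(1/\eta)/\gamma\rceil,\qquad t=mt_0,\qquad B=P^{t_0}.$$
Thus $J$ exceeds any prescribed function of $\eta$. For $c\ge3c_1$, the size assumption gives $p|C_i|\ge e^{2J}$. Since $\phi t_0\le2\varepsilon\log(1/\eta)$, our choices ensure
$$\phi t\le\eta^2J/16,\qquad L\le e^{\eta J},\qquad m\le L+1,\qquad 2(m+1)R\le\eta|C_i|. \tag{2}$$

We write $Q=Q_0\cup Q_1$, where $Q_0$ and $Q_1$ are independent samples of $U$ with rates $\eta p$ and $p_1=(1-\eta)p/(1-\eta p)$. To do so, assign each query to one set or both with the corresponding conditional probabilities. The rest of this section uses only $Q_0$.

### B. Heavy Positions and the Search Region

The following lemma gives access to probabilities of order $1/R$ at a cost of about $\sqrt R$.

**Lemma 1:** Let $a$ be the indicator vector of a set of nodes. Preprocessing in time $O(dt\|a\|_1\sqrt R)$ gives numbers $0\le a_h(z)\le(P^ha)(z)$ for $h\le t$, with the following property. Given $z$, $h$ and $Z\ge a_h(z)+t/\sqrt R$, a *trial* of cost $O(dt)$ outputs each path $(u_0,\dots,u_h=z)$ with probability $a(u_0)\prod_kP(u_{k-1},u_k)/Z$, and otherwise fails.

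*Proof:* Let $\rho=R^{-1/2}$ and $a_0=a$. Split $Pa_{k-1}=a_k+r_k$, where $r_k$ keeps the entries below $\rho$. Each $a_k$ has at most $\|a\|_1/\rho$ nonzero entries. To *trace back* from a node $v$ at time $k$, choose its predecessor $u$ with probability proportional to $a_{k-1}(u)P(u,v)$, and repeat until time 0.

With probability $a_h(z)/Z$, trace back from $z$ at time $h$. With probability $\rho/Z$ for each $k\in\{1,\dots,h\}$, walk $h-k$ steps from $z$ to a node $v$. In that case continue with probability $r_k(v)/\rho$, and trace back from $v$ at time $k$. Fail in all other cases.

Each path arises from exactly one choice, determined by its first truncation time. The traceback probabilities telescope to the stated value. ■

Consequently, for $\theta\ge1/R$ we can distinguish $(P^ha)(z)\ge\theta$ from $(P^ha)(z)<\theta/2$ with error probability $\xi$, using $O(t\sqrt R\log(1/\xi))$ trials. Indeed, either $a_h(z)\ge\theta$, or we can take $Z=\theta+t/\sqrt R$ and count successes.

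We store each such decision, so that the decisions define sets. In the analysis, a decision that violates its guarantee is replaced by the correct one. We take $\xi$ inverse polynomial in the total running time, so that the algorithm likely encounters no replacement. In this way we obtain two kinds of sets.

- For $0\le i\le m$, the set $H_i(x)$ contains every $z$ with $B^i(x,z)\ge1/R$ and none with $B^i(x,z)<1/(2R)$. Hence $|H_i(x)|\le2R$.
- The set $\Omega$ contains every $x$ with $(P^t\mathbf 1_{Q_0})(x)\ge pe^{-\eta J}$ and none below half of this value. The preprocessing for $\mathbf 1_{Q_0}$ is done once.

**Lemma 2:** It is likely that $|\Omega|\le2e^{\eta J}|U|$ and that $|C\setminus\Omega|\le\eta|C|$ for every target community $C$.

*Proof:* The first claim follows from $|Q_0|\le p|U|$, which is likely.

For the second, run $P_C$ for $t$ steps from $x\in C$, and sum the leaks of the nodes from which the steps are taken. By stationarity, the expected sum is at most $\phi t/\eta$ for all but an $\eta$ fraction of $x$. Fix such an $x$. The sum is at most $4\phi t/\eta$ with probability at least $3/4$. Also,
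$$\|P_C^t(x,\cdot)\|^2\le1/|C|+e^{-2\gamma t}\le2/R,$$
so endpoints of probability above $8/R$ have total mass at most $1/4$.

Remove both kinds of exceptional paths. The remaining endpoint measure $w$ has mass at least $1/2$ and entries at most $8/R$. By the Chernoff bound, $w(Q_0)\ge\eta p/4$ except with probability $\exp(-\eta e^J/128)$.

On $C\times C$, the matrices $P_C$ and $P$ differ only on the diagonal, where their ratio is at most $1+2\operatorname{leak}(v)$. Therefore
$$(P^t\mathbf 1_{Q_0})(x)\ge e^{-8\phi t/\eta}w(Q_0)\ge pe^{-\eta J}.$$
A union bound over $U$ finishes the proof. ■

We now fix $\Omega$ and the sets $H_i(x)$, and assume the conclusion of Lemma 2.

### C. Screening by Visiting Histories

A *trail* is a sequence $\omega=(z_0,\dots,z_m)$ of positions of the walk $B$. It is *trapped* if $z_0\in\Omega$ and $z_i\in H_i(z_0)$ for all $i$.

We construct Tests $1,\dots,J$. On a pair $(z,z')$, Test $k$ *fires* with a probability $\tau_k(z,z')=\tau_k(z',z)$. To *screen* a walk by Test $k$, submit each $B$-step to the test independently with probability $1/m$, using fresh coins. The walk dies if the test fires. Screening by the first $j$ tests gives the symmetric substochastic matrix
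$$A_j(z,z')=B(z,z')\prod_{k\le j}\bigl(1-\tau_k(z,z')/m\bigr).$$
We write $A=A_J$.

Let $\mu_j(\omega)=\prod_iA_j(z_i,z_{i+1})$ for trapped trails, and $\mu_j(\omega)=0$ for the others. Let $\mu_j[x]$ be the mass of trails starting at $x$, and let $M_j$ be the total mass. The visiting histories are
$$v_j(x,z)=\sum_{\omega:\,z_0=x}\mu_j(\omega)\,|\{i:z_i=z\}|,\qquad v_j(z)=\sum_xv_j(x,z).$$

**Test $j+1$** on $(z,z')$ proceeds as follows. If $z=z'$, the two nodes still count as distinct choices.

1. Swap $z$ and $z'$ with probability $1/2$. If now $z\notin\Omega$, fire and stop.
2. Draw $(y,i,\omega)$ with $y\in\{z,z'\}$ and $z_i=y$, with probability proportional to $\mu_j(\omega)$. Let $x$ be the start of $\omega$.
3. Draw $(y',i',\omega')$ in the same way, among the trails starting at $x$.
4. Fire if $y=z$ and $y'=z'$.

Without a time limit, Steps 2–4 select $x$ and fire with probability
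$$s(x,z,z')=\frac{v_j(x,z)}{v_j(z)+v_j(z')}\cdot\frac{v_j(x,z')}{v_j(x,z)+v_j(x,z')}. \tag{3}$$
This is taken to be 0 when a denominator vanishes.

Both draws use rejection sampling, with $y$ and $i$ chosen uniformly in each attempt. In Step 2, a proposal consists of $i$ backward and $m-i$ forward $B$-steps from $y$. In Step 3, the first $i$ steps come from a trial of Lemma 1 with $a=\mathbf 1_x$. All these trials use the same normalizer $Z=t/\sqrt R+\max_{i,y}a_{it_0}(y)$. A proposal is rejected if it is not trapped. Otherwise it is screened by Tests $1,\dots,j$, in this order, and rejected at the first firing.

It remains to specify the time limit. Let $T_k=\Lambda^kT_0$, where $\Lambda\ge4$ is an absolute constant chosen in Lemma 4. We charge

- $T_0$ for the set-up, and $T_0$ for each proposal including its trap check;
- $T_0/(mt\sqrt R)$ for each trial;
- $T_k$ for each call to Test $k$.

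For a suitable $T_0=\sqrt R\operatorname{poly}(d,t,L)$, these charges bound the actual costs. Test $j+1$ stops without firing before its charge would exceed $T_{j+1}$.

The following lemma shows that screening does little harm to a community, whatever the histories are.

**Lemma 3:** Every target community satisfies $\mathbf 1_C^\top A\mathbf 1_C\ge(1-5\eta J/m)|C|$.

*Proof:* Fix $j<J$. For $z\in C$, put $f_x(z)=\sqrt{v_j(x,z)/v_j(z)}$, with value 0 if $v_j(z)=0$. Then $\sum_x\|f_x\|^2\le|C|$, and (3) gives $s(x,z,z')\le f_x(z)f_x(z')$.

The support of $f_x$ lies in $\bigcup_iH_i(x)$, so by (2) it has at most $\eta|C|$ nodes. Hence
$$\langle f_x,P_C^{t_0}f_x\rangle\le(\eta+e^{-\gamma t_0})\|f_x\|^2\le2\eta\|f_x\|^2.$$
Start one unit of mass at each node of $C$. The mass that leaves $C$ within $t_0$ steps is at most $\phi t_0|C|$, and the remaining transitions are dominated by $P_C^{t_0}$. The time limit can only lower the probability of firing. Thus
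$$\sum_{z,z'\in C}B(z,z')\tau_{j+1}(z,z')\le\phi t_0|C|+|C\setminus\Omega|+2\eta|C|\le4\eta|C|.$$
Sum over the tests, and use $\mathbf 1_C^\top B\mathbf 1_C\ge(1-\phi t_0)|C|$ and $\phi t_0\le\eta J/m$. ■

### D. Convergence

The next lemma shows that the trapped mass decays geometrically, at a rate independent of $\eta$.

**Lemma 4:** There are absolute constants $\Lambda$ and $c_0\in(0,1/2)$ such that $M_j\le(1-c_0)^j|\Omega|$ for all $j\le J$.

*Proof:* We use induction, starting from $M_0\le|\Omega|$. Assume the claim up to some $j<J$, and write $M=M_j$ and $v=v_j$. Since $M_{j+1}\le M_j$, we may assume that $M>(1-c_0)^{j+1}|\Omega|$. Then
$$|\Omega|/M\le2^{j+1},\qquad M_{k-1}/M\le2^{j-k+2}\quad(1\le k\le j). \tag{4}$$

Draw $\omega$ from $\mu_j/M$, and draw $i$ uniformly from $\{0,\dots,m-1\}$. Let $\pi$ be the law of $(x,z,z')=(z_0,z_i,z_{i+1})$. We show that $\mathbb E\,\tau_{j+1}(z,z')$ is at least an absolute constant.

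Put $\bar v=v/(mM)$, which has total mass at most 2. The marginals of $\pi$ on $(x,z)$ and on $(x,z')$ are both bounded pointwise by $\bar v$.

*The histories are similar.* Define
$$\rho_1=\frac{\pi(x,z,z')}{\bar v(x,z)B(z,z')},\quad
\rho_2=\frac{\pi(x,z,z')}{\bar v(x,z')B(z,z')},\quad
\rho_3=\frac{\pi(z,z')}{(\bar v(z)+\bar v(z'))B(z,z')}.$$
As $B$ is doubly stochastic, $\mathbb E\rho_1^{-1}\le2$, $\mathbb E\rho_2^{-1}\le2$ and $\mathbb E\rho_3^{-1}\le4$.

The quantity $\mathbb E\log\rho_1$ is at most the expected relative entropy of the law of $z'$ given $(x,z)$, with respect to $B(z,\cdot)$. By convexity, conditioning also on $i$ and on $z_0,\dots,z_i$ can only increase it. The chain rule, the inequality $A_j\le B$ and Jensen's inequality then give
$$\mathbb E\log\rho_1\le\frac1m\mathbb E\log\frac1{\mu_j[x]}\le\frac1m\log\frac{|\Omega|}M\le1.$$
Telescoping over $i$ gives
$$\mathbb E\log\frac{\rho_2}{\rho_1}=\frac1m\mathbb E\log\frac{v(x,x)}{v(x,z_m)}\le\frac{\log(2R(m+1))}m\le2.$$
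Here we used Jensen's inequality and the bound
$$\mathbb E\frac{v(x,x)}{v(x,z_m)}\le\frac1M\sum_x|H_m(x)|\,v(x,x)\le2R(m+1).$$

Since $\log^+\rho\le\log\rho+\rho^{-1}$, we have $\mathbb E\log^+\rho_1\le3$ and $\mathbb E\log^+\rho_2\le5$. With probability at least $0.88$, therefore, $\rho_1,\rho_2\le e^{100}$ and $\rho_3\ge1/100$. On this event, (3) yields
$$s(x,z,z')\ge\frac{\min\{v(x,z),v(x,z')\}}{2(v(z)+v(z'))}=\frac{\rho_3\,\pi(x\mid z,z')}{2\max\{\rho_1,\rho_2\}}\ge c'\pi(x\mid z,z'), \tag{5}$$
where $c'=e^{-100}/200$.

*The test finishes in time.* Run Test $j+1$ without its own time limit. Let $\chi(x,z,z')$ be its expected charge, conditional on selecting $x$ and firing in Step 4.

In rejection sampling, the rejected attempts are independent of the accepted outcome. Their expected total charge is at most the expected charge of one attempt divided by the acceptance probability. A proposal that reaches Test $k$ makes at most one call to it in expectation, and this remains true given the accepted trail.

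For a nonnegative function $a(x,z)$, write
$$[a]=\frac{a(x,z)+a(x,z')}{v(x,z)+v(x,z')}.$$
Define $[a]'$ in the same way for functions of $z$ alone. Put $u(x,z)=\sum_{i=0}^mB^i(x,z)$. Counting attempts, proposals and calls gives, for $z\in\Omega$,
$$\chi=O\Bigl(T_0[(m+1)\mathbf 1_\Omega]'+T_0[u+1/R]+\sum_{k=1}^jT_k\bigl([v_{k-1}]'+[v_{k-1}]\bigr)\Bigr).$$
For the trials we used $Z\le t/\sqrt R+u(x,z)+u(x,z')$.

The bounds on the marginals of $\pi$ imply
$$\mathbb E[a]\le\frac2{mM}\sum_{v(x,z)>0}a(x,z),$$
and likewise for $[a]'$. The relevant sum is at most $3(m+1)|\Omega|$ for each of the first two terms of $\chi$, and at most $(m+1)M_{k-1}$ for $v_{k-1}$. By (4),
$$\mathbb E\bigl(\chi\,\mathbf 1_{z\in\Omega}\bigr)=O\Bigl(\sum_{k=0}^j2^{j-k}T_k\Bigr)=O(T_j).$$
For a large absolute $\Lambda$, the probability that $z\in\Omega$ and $\chi>T_{j+1}/2$ is thus at most $0.1$. When $\chi\le T_{j+1}/2$, Markov's inequality shows that the time limit removes at most half of $s(x,z,z')$.

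*The mass decreases.* The pair is left unswapped with probability $1/2$, and the test then fires if $z\notin\Omega$. If $z\in\Omega$, we sum (5) over the $x$ for which it holds and $\chi\le T_{j+1}/2$. This gives $\mathbb E\,\tau_{j+1}(z,z')\ge c'/8$.

Finally, let $\bar\tau\in[0,1]$ be the average of $\tau_{j+1}$ along $\omega$. Then
$$M_{j+1}/M\le\mathbb Ee^{-\bar\tau}\le1-\mathbb E\bar\tau/2\le1-c'/16.$$
We take $c_0=c'/16$. ■

## IV. Algorithm

We first compute a signed score vector for each query. We then show that the similarities of these vectors are close to a block matrix, and round that matrix to communities.

### A. Score Vector Computing

Let $\ell=2\lceil m/(\sqrt\eta J)\rceil$ and $n=\lceil m/\ell\rceil$. Define
$$F(\lambda)=\sum_{i=n}^{2n}\binom{2n}i\lambda^{\ell i}(1-\lambda^\ell)^{2n-i}=\sum_kf_k\lambda^k .$$
Only powers with $m\le k=O(m)$ occur. Moreover,
$$1\le\Gamma:=\sum_k|f_k|\le9^n\le e^{2\sqrt\eta J}.$$
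The following lemma shows that this combination of long walks undoes the leakage. All matrix norms are operator norms.

**Lemma 5:** $\|F(A)\|\le1$ and $\|F(A)D_U-\Pi\|=O(\eta^{1/4})$.

*Proof:* We have $B\succeq0$ and $\|B-A\|\le J/m\le1/2$, so the spectrum of $A$ lies in $[-1/2,1]$. The polynomial $F$ is a binomial tail probability. Markov's inequality therefore gives, on this interval,
$$0\le F\le1,\qquad 1-F(\lambda)\le2\ell(1-\lambda),\qquad(1-\lambda)F(\lambda)^2\le2(1-\lambda)\lambda^\ell\le3/\ell.$$

Let $g=\sum_ia_i\mathbf 1_{C_i}$. Apply Lemma 3, bounding the cross terms by $2|a_ia_j|\le a_i^2+a_j^2$. This gives $\langle g,(I-A)g\rangle\le10\eta(J/m)\|g\|^2$. Hence $\|(I-F(A))\Pi\|^2=O(\sqrt\eta)$.

Let $\Pi'=D_U-\Pi$. Keeping only the edges inside communities gives $I-P\succeq\gamma\Pi'$. Split any vector $g$ into its spectral parts for $I-P$ below and above $\gamma$. We obtain
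$$\|\Pi'g\|^2\le2\langle g,\min\{1,(I-P)/\gamma\}g\rangle\le4\langle g,(I-B)g\rangle.$$
Also $I-B\preceq2(I-A)$. Indeed, removing weight from a pair $\{z,z'\}$ replaces its term $(g(z)-g(z'))^2$ in the quadratic form by $g(z)^2+g(z')^2$, which is at least half as large. Thus $\Pi'\preceq8(I-A)$, and $\|F(A)\Pi'\|^2\le24/\ell=O(\sqrt\eta)$. ■

Let $\beta=\eta/\Gamma^2$. By sampling and screening trails, define $\Omega'\subseteq\Omega$ to contain every $x\in\Omega$ with $\mu_J[x]\le\beta$, and none with $\mu_J[x]>2\beta$. These decisions follow the convention of Section III-B. Since $\eta$ is small compared with $c_0^2$, Lemmas 2 and 4 give
$$|\Omega\setminus\Omega'|\le M_J/\beta\le\eta|U|,\qquad |U\setminus\Omega'|\le2\eta|U|. \tag{6}$$

The *score vector* $y_x$ of $x\in\Omega'$ is a sum over $N=\lceil\sqrt R\rceil$ independent walks from $x$. Each walk takes $k$ steps of $B$ with probability $|f_k|/\Gamma$. It adds $\operatorname{sign}(f_k)\Gamma/N$ at its endpoint provided that

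- it survives screening by all $J$ tests,
- its first $m$ steps are not a trapped trail, and
- its endpoint lies in $\Omega$.

Put $y_x=0$ outside $\Omega'$. Let $W(x,x')=\langle y_x,y_{x'}\rangle$ for $x\ne x'$, and let $W(x,x)=0$. These objects are defined for all nodes, independently of $Q_1$, and are evaluated only when needed.

**Algorithm 1: History-Screened Walks (HSW)**

1. Split $Q$ into $Q_0$ and $Q_1$, and preprocess $\mathbf 1_{Q_0}$.
2. Run $N$ unscreened walks from each node of $Q'=Q_1\cap\Omega'$, and store them by endpoint.
3. Check the three conditions above only for walks that share an endpoint with a walk of another query. This gives $W$ on $Q'\times Q'$.
4. Apply Lemma 7 to $W/p_1$ on $Q'$. Delete any query that lies in several of the returned sets, and call the results $\hat Q_i$.
5. Define $\hat C_i=\{x:(W\mathbf 1_{\hat Q_i})(x)\ge p_1/2\}$. Exclude every $x$ whose walks have more than $e^{2J}$ collisions with the stored walks of other nodes.

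### B. Multi-Query Similarities

We use two inequalities for independent random $q\times q$ matrices $Z_k$ of norm at most $a$ [16, Theorems 5.1.1 and 6.1.1].

- *Chernoff:* if the $Z_k$ are positive semidefinite, then $\mathbb E\|\sum Z_k\|\le2\|\sum\mathbb EZ_k\|+a\log q$.
- *Bernstein:* if they are centered and $\|\sum\mathbb EZ_kZ_k^\top\|,\|\sum\mathbb EZ_k^\top Z_k\|\le\nu$, then $\mathbb E\|\sum Z_k\|\le\sqrt{2\nu\log 2q}+\frac a3\log2q$.

Our matrices are supported on $\Omega$, so $\log q=O(L)$. Let $\Pi_0=D_{\Omega'}\Pi D_{\Omega'}$ and $\zeta=\eta^{1/5}$. The next lemma shows that the similarities are accurate jointly, even when most pairs of queries never meet.

**Lemma 6:** With probability $1-O(\eta^{1/20})$,
$$\|(W-\Pi_0)D_{Q_1}\|\le\zeta\sqrt p,\qquad\|D_{Q_1}(W-\Pi_0)D_{Q_1}\|\le\zeta p_1/2.$$

*Proof:* Let $Y$ have rows $y_x$. Its expectation is $D_{\Omega'}F(A)D_\Omega$ minus the contribution of the trapped walks. That contribution has absolute row sums at most $2\beta\Gamma$ and absolute column sums at most $\Gamma$. Its norm is therefore at most $\sqrt{2\eta}$. Bernstein's inequality, with $a=2\Gamma/N$ and $\nu=\Gamma^2/N$, shows that $\|Y-\mathbb EY\|\le\eta$ is likely.

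Lemma 2 gives $\|\Pi(I-D_\Omega)\|\le\sqrt\eta$. By Lemma 5, both $D_UY$ and $Y\Pi$ are then within $O(\eta^{1/4})$ of $D_{\Omega'}\Pi$, and $\|Y\|\le2$. Let $\Delta$ be the off-diagonal part of $(YY^\top-\Pi_0)D_U$. It follows that $\|\Delta\|=O(\eta^{1/4})$.

Next we bound the entries of $\Delta$. An untrapped walk has $B^i(x,z_i)<1/R$ for some $1\le i\le m$. Since $B$ is doubly stochastic, one walk from $x$ contributes at any given node with probability at most $m/R$. Summed over $x$, these probabilities are at most 1. Scalar Chernoff bounds and a union bound over $\Omega$ show that the following are likely.

- Each source has $O(L)$ contributing walks at any one endpoint.
- Each endpoint receives at most $2N$ contributing walks in total.
- Any two distinct sources have $O(L^2)$ contributing collisions.

For the last item, condition on the walks of one source. The count is then a sum of independent terms of size $O(L)$, with mean at most $N^2m/R=O(L)$.

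The entries of $\Pi_0$ are at most $1/R$. Hence the entries of $\Delta$ are at most $b=O(\Gamma^2L^2/R)$ in absolute value, and its rows and columns have squared norm $O(b\Gamma^2)$. By our parameter choices, $b\Gamma^2L\le\eta p$.

Now reveal $Q_1$. The matrix Chernoff bound, applied to the outer products of the columns, gives
$$\mathbb E\|\Delta D_{Q_1}\|^2\le2p\|\Delta\|^2+O(b\Gamma^2L)=O(\sqrt\eta\,p).$$
Applied to their diagonals, it bounds the expected largest squared row norm of $\Delta D_{Q_1}$ by $O(pb\Gamma^2+b^2L)$. Let $Q_2$ be an independent copy of $Q_1$. A third application, to the rows, gives
$$\mathbb E\|D_{Q_2}\Delta D_{Q_1}\|^2=O(\sqrt\eta\,p^2).$$

Since $\Delta$ has zero diagonal, $D_{Q_1}\Delta D_{Q_1}=4\,\mathbb E_XD_{Q_1\cap X}\Delta D_{Q_1\setminus X}$ for a uniformly random subset $X$. Given $X$, the two restrictions are independent. Therefore
$$\mathbb E\|D_{Q_1}\Delta D_{Q_1}\|\le4\,\mathbb E\|D_{Q_2}\Delta D_{Q_1}\|=O(\eta^{1/4}p).$$
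The diagonal of $\Pi_0$ has norm at most $\eta p$. Markov's inequality finishes the proof. ■

### C. Local Clustering

The following rounding lemma makes no assumption on the number or the sizes of the blocks.

**Lemma 7:** Let $Q'$ have an unknown partition into classes $Q_i'$, and let
$$\Sigma=\sum_i\lambda_i\mathbf 1_{Q_i'}\mathbf 1_{Q_i'}^\top/|Q_i'|,\qquad 0\le\lambda_i\le1.$$
Suppose that we are given a symmetric matrix within $\zeta$ of $\Sigma$, where $\zeta$ is a known, sufficiently small constant. In polynomial time we can find sets matched to distinct classes, each differing from its class $Q_i'$ in $O(\zeta)|Q_i'|$ elements. Every class with $\lambda_i\ge1-\zeta$ is matched.

*Proof:* All optimization problems below are semidefinite programs, which we solve to additive accuracy $\zeta$. First find a closest symmetric matrix $X$ with nonnegative entries and row sums at most 1. Since $\Sigma$ is feasible, $\|X-\Sigma\|\le3\zeta$.

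*Candidates.* For each integer $1\le\kappa\le|Q'|$, maximize $\sum X_{vw}\langle u_v,u_w\rangle$ over unit vectors whose Gram matrix is at most $\kappa I$. For each $w$, form the candidate $\{v:\langle u_v,u_w\rangle\ge1/2\}$.

Let $C$ be a class of size $\kappa$ with weight at least $1-\zeta$. Then $\mathbf 1_C^\top X\mathbf 1_C\ge(1-4\zeta)\kappa$, so the weight leaving $C$ is at most $4\zeta\kappa$. Replacing the vectors on $C$ by one new vector, orthogonal to all the others, preserves feasibility. Near-optimality thus gives
$$(1-13\zeta)\kappa\le\sum_{v,w\in C}X_{vw}\langle u_v,u_w\rangle\le\frac1\kappa\Bigl\|\sum_{v\in C}u_v\Bigr\|^2+3\zeta\kappa.$$
So for some $w\in C$, the vector $g(v)=\langle u_v,u_w\rangle$ satisfies $\langle g,\mathbf 1_C\rangle\ge(1-16\zeta)\kappa$. The Gram constraint gives $\|g\|^2\le\kappa$, whence $\|g-\mathbf 1_C\|^2\le32\zeta\kappa$. This candidate differs from $C$ in at most $128\zeta\kappa$ elements.

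*Verification.* For a large absolute constant $c_2$, keep a candidate $Z$ if
$$\mathbf 1_Z^\top X\mathbf 1_Z\ge(1-c_2\zeta)|Z|,\qquad
\max_{\|u_v\|=1}\sum_{v,w\in Z}\Bigl(X_{vw}-\frac1{|Z|}\Bigr)\langle u_v,u_w\rangle\le c_2\zeta|Z|.$$
The candidate just constructed passes. Indeed, replacing $X$ by $\Sigma$ and $Z$ by $C$ changes each expression by $O(\zeta)|Z|$.

Conversely, suppose that $Z$ passes, and let $a_i=|Z\cap Q_i'|$. The first condition gives
$$\sum_i\lambda_ia_i^2/|Q_i'|\ge(1-O(\zeta))|Z|.$$
In the second, give each class its own vector from an orthonormal family. This yields $\sum_ia_i^2\ge(1-O(\zeta))|Z|^2$, so some $a_i$ is at least $(1-O(\zeta))|Z|$. For that class, the displayed inequality forces $a_i\ge(1-O(\zeta))|Q_i'|$.

Thus every kept set is close to a class. Two kept sets are close to the same class exactly when their intersection exceeds half of the larger one. We retain one set per class. ■

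*Proof of Theorem 1:* Let $Q_i'=Q'\cap C_i$ and $\lambda_i=|Q_i'|/(p_1|C_i|)$. By the Chernoff bound, it is likely that every $\lambda_i$ is within $\eta$ of $|C_i\cap\Omega'|/|C_i|$, and that $|Q|\ge S/2$ and $|Q_0|\le2\eta S$.

On $Q'$, the matrix $\Pi_0/p_1$ has the form in Lemma 7, and capping its weights at 1 changes it by at most $\eta$. Lemma 6 shows that Lemma 7 applies.

By (6), the communities with $\lambda_i<1-\zeta$ have total size $O(\eta/\zeta)|U|$, and $|Q\setminus Q'|=O(\eta)S$. Deleting queries that lie in several sets at most doubles the total error. Hence
$$\sum_i|\hat Q_i\triangle Q_i'|=O(\zeta)S,$$
and the first bound in (1) follows.

For the second bound, write
$$\frac{W\mathbf 1_{\hat Q_i}}{p_1}-\mathbf 1_{C_i}=\frac{W(\mathbf 1_{\hat Q_i}-\mathbf 1_{Q_i'})}{p_1}+\frac{(W-\Pi_0)\mathbf 1_{Q_i'}}{p_1}+(\lambda_i\mathbf 1_{C_i\cap\Omega'}-\mathbf 1_{C_i}).$$
We have $\|\Pi_0D_{Q_1}\|^2\le2p$, so Lemma 6 gives $\|WD_{Q_1}\|=O(\sqrt p)$. Summed over $i$, the squared norms of the three terms are $O(\zeta)|U|$, $O(\zeta^2)|U|$ and $O(\eta)|U|$. Thresholding at $1/2$ therefore makes $O(\zeta)|U|$ errors.

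The endpoint matrix of an unscreened walk is doubly stochastic. Summed over all $x\in V$, the expected number of collisions with stored walks is thus at most $SN^2\le4e^J|U|$. So it is likely that Step 5 excludes at most $\eta|U|$ nodes. Taking $\eta$ small enough proves (1) with the required probability.

**Complexity Analysis:** The same count shows that the expected number of collisions between distinct queries is at most $p^2|U|N^2\le4e^JS$. Checking one walk takes expected time $O(T_J)$, since it calls each test $O(1)$ times in expectation. One decision for $\Omega'$ uses $O(\beta^{-1}\log(1/\xi))$ such checks.

Steps 1–3 therefore take expected time
$$S\sqrt R\,e^{O(J)}\operatorname{poly}(d,t,L).$$
A membership call runs $N$ walks and examines at most $e^{2J}$ collisions, so it obeys the same bound without the factor $S$. Since $e^J\le e(Lp^{-\varepsilon})^{c_1}$, these costs are at most $ST$ and $T$ for large $c$. Step 4 is polynomial in $|Q|$ and makes no probes. ■

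## V. Lower Bound

We now prove Theorem 2. In the hard instances, a node outside the communities looks like a node inside them, until a cycle or a path between two queries is found.

### A. Hard Instances

Take sets $V_1,V_2$ of $K$ nodes, each node having three ports. Choose independent uniform perfect matchings of the ports within each set. *Cut* each matched pair independently with probability $\psi$, a small constant multiple of $\varepsilon$. Attach each port of a cut pair to the root of its own complete binary tree of depth $K$. Randomize all node names and port numbers.

With probability bounded below by a constant, the following all hold. Both cubic graphs are simple before the cuts, both have edge expansion at least an absolute constant $h\in(0,1)$ [17], and each has $k\le15\psi K$ cut edges. In that case we find a community in each $V_i$.

Let $X\subseteq V_i$ be a largest set of size at most $K/2$ with at most $h|X|/2$ uncut boundary edges. Expansion gives $|X|\le2k/h$. Put $C_i=V_i\setminus X$, and consider $Y\subseteq C_i$ with $|Y|\le|C_i|/2$.

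- If $|X\cup Y|\le K/2$, maximality of $X$ gives $Y$ at least $h|Y|/2$ boundary edges inside $C_i$.
- Otherwise $|Y|\ge K/3$, and $Y$ has at least $h|Y|-2k\ge h|Y|/2$ such edges.

Cheeger's inequality now gives an absolute gap $\gamma_0$. At most $3k$ edges leave $C_i$, so $C_i$ is an $(\varepsilon\gamma_0,\gamma_0)$-community.

Sample *roots* from $V_1\cup V_2$ at rate $p$. The queries are the roots that lie in $C_1\cup C_2$. Given such a graph, with probability at least $0.9$ each side has between $0.9pK$ and $1.1pK$ roots, and at most 1% of the roots are not queries.

For the next lemma, condition only on the two root counts, lying in this range. Let $s$ be their sum, list the roots in random order, and let $\sigma\in\{1,2\}^s$ record their sides.

### B. Information in the Probes

We let a probe also reveal the port at its other end. Names and entry ports of new nodes are uniform and carry no information, so we treat them as coins of the algorithm and fix all coins. Each probe of an unexplored port then answers either "new node" or "collision with a specified open port". The sequence of answers is the *transcript*.

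Define $\theta$ by $2^{-\theta}=(1-\psi)^{1/4}$. For small $\psi$ we have $\psi/3\le\theta\le\psi\le1/2$.

**Lemma 8:** There is an absolute $c_3>0$ with the following property. Suppose that an algorithm is given the roots and makes at most $q$ probes, where $s+q\le c_3s\,p^{-1/(2-2\theta)}$. Then there is a distribution $\nu$ on transcripts such that $\Pr(\omega\mid\sigma)\le e^{s/20}\nu(\omega)$ for all $\omega$ and $\sigma$.

*Proof:* We have $q<K/2$, so no leaf of an attached tree is reached. The explored graph consists of a forest grown from the roots, together with the collision edges. Its *skeleton* consists of the roots, the endpoints of the collisions, and all their ancestors. Every skeleton node must lie in $V_1\cup V_2$.

Fix a transcript with $g$ collisions and final skeleton size $Z$. Expose the matchings and cuts as they are probed. Given the past, a specified collision has probability at most $1/(3K-2q-1)\le1/K$. Reaching a new node of $V_1\cup V_2$ has probability at most $1-\psi$. Therefore
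$$\Pr(\omega\mid\sigma)\le K^{-g}(1-\psi)^{Z-s}.$$

Give a port the weight $2^{-\theta a}$, where $a$ is the distance from its node to the nearest ancestor in the current skeleton. A collision between ports at distances $a$ and $a'$ adds at least $(a+a')/2$ skeleton nodes. Writing $w,w'$ for the two weights just before a collision, we get
$$\Pr(\omega\mid\sigma)\le e^{-\psi(Z-s)/2}\prod_{\text{collisions}}\frac{ww'}K. \tag{7}$$

Define $\nu$ by answering a probe of weight $w$ as follows. Give odds 1 to "new node", and odds $ww'/K$ to each other open port of weight $w'$. Let $\Phi$ be the total final weight of all ports of explored nodes. Weights only increase over time, so the product of the normalizing factors is at most $e^{\Phi^2/K}$. By (7),
$$\Pr(\omega\mid\sigma)\le\nu(\omega)\exp\bigl(\Phi^2/K-\psi(Z-s)/2\bigr).$$

At most $3Z2^a$ nodes have distance at most $a$. The ports of the $i$-th closest node therefore have weight at most $(3Z/i)^\theta$. Summing gives $\Phi\le11Z^\theta(s+q)^{1-\theta}$. Since $s\le2.2pK$, concavity yields
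$$\Phi^2/K\le300c_3\,s(Z/s)^{2\theta}\le300c_3\bigl(s+2\theta(Z-s)\bigr).$$
For small $c_3$, this is at most $s/20+\psi(Z-s)/2$. ■

*Proof of Theorem 2:* Suppose that an algorithm beats the stated bound on every instance. Stop it after three times that many probes. It still succeeds with probability at least $1/3$. We have $1/(2-2\theta)\ge1/2+\psi/6$ and $p\le c_*$, so its budget satisfies Lemma 8 when $c_*$ is small.

Label each root according to whether it lies in the first output group. Over the random instance, the following then holds with probability bounded below by a constant. The root counts are in the stated range, at most $s/100$ roots are not queries, and the labels are within Hamming distance $0.06s$ of $\sigma$ or of its complement.

We bound the probability of this event from above. There are at most $2^{0.09s}$ choices for the set of non-query roots. For each choice, run the stopped algorithm on the remaining roots and apply Lemma 8. A transcript determines an output, and at most $2\cdot2^{0.33s}$ strings $\sigma$ are close enough to it. The string $\sigma$ is uniform on at least $2^{0.99s}/(s+1)$ possibilities. The probability is therefore at most
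$$2(s+1)\,e^{s/20}\,2^{(0.09+0.33-0.99)s}.$$
This tends to 0 as $s$ grows, which is a contradiction when $pK\ge1/c_*$ and $c_*$ is small. ■

## VI. Conclusion

We have studied random queries in disjoint, well-connected communities of a bounded-degree graph. When each community receives enough queries, the probe complexity per query is $p^{-1/2-\Theta(\phi/\gamma)}$, up to polylogarithmic factors, for fixed degree, gap and accuracy. The upper bound holds whatever surrounds the communities. It uses visiting histories twice: to suppress trapped walkers, and to combine meetings that are too rare to decide any single pair.

The constants multiplying $\phi/\gamma$ in the two bounds do not match, and those in the upper bound are far from practical. The final rounding is polynomial rather than nearly linear in the number of queries. Theorem 1 does not cover adversarial queries or communities with only a few queries, and it makes no claim about MRW itself.
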